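# Robust Contracts with Exploration: A Short Proof by Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2026) studies a principal who hires finitely many agents in turn, observes their actions, and maximizes her worst-case discounted payoff over action sets she does not know. The parties are risk neutral, liability is limited, policies are deterministic, and ties are broken in her favor. If the action set can only grow, a linear contract is optimal after every feasible history. If it is constant, some convex combination of a linear contract and the earlier contracts is optimal, so linear contracts are optimal on the path. We give one short proof of both theorems under the same assumptions. Kakutani's theorem lets nature answer an arbitrary contract by imitating its answer to a contract in the claimed class. The proof needs no final-period formula, no auxiliary state space, and no Lagrangian duality.

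**Keywords:** moral hazard, robustness, exploration, linear contracts, fixed points

## 1 Introduction

A principal who knows only some of an agent's actions may judge a contract by its worst performance over the rest. With risk neutrality and limited liability, Carroll (2015) showed that a fixed share of output is then an optimal deterministic contract. If she contracts repeatedly and sees what each agent does, a contract also serves as an experiment. Could a nonlinear contract be worth offering for what it reveals?

Liu (2026) answers this question for every finite horizon, with deterministic policies and ties broken in the principal's favor. Under *advancing technology*, where actions may appear but never disappear, a linear contract is optimal after every feasible history. Under *constant technology*, where all agents have the same actions, each choice also rules out every action the agent would have preferred. An optimal contract can then be found among convex combinations of a linear contract and the contracts already used. In particular, a principal who starts with linear contracts never needs any others.

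This paper proves both theorems, at every feasible history and including existence of an optimum, by a single short argument (Theorem 1). We take the side of nature, the adversary who selects the action sets. Consider a restricted game in which the principal must use contracts from the claimed class and nature breaks ties. We show that nature can hold an unrestricted principal to the value of that game.

There are four steps. First, nature's good answers to a contract in the restricted game form a convex set (Lemma 1). Second, a fixed point matches any contract with a restricted contract whose good answer nature can imitate (Lemma 2). Third, the imitation gives the principal no more profit and no more useful information than the original, so nature can repeat it in every period (Lemma 3). The last step is a routine semicontinuity argument for existence (Lemma 4).

**Related Literature.** The model, the theorems and the class of optimal contracts are due to Liu (2026), whose proofs are the only ones we know for an arbitrary horizon. For constant technology, that paper solves the final period in closed form, extends the continuation value to abstract states that no history need produce, and carries nine properties through two inductions. It then separates contracts according to whether they admit a strictly better unknown action. Those that do are improved by means of a payment envelope, a Slater point and subgradient calculus. We use none of these constructions, and we carry four properties, all stated on histories.

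We keep Liu's insight that convexity of the continuation value is what matters. The proof of our Lemma 1 follows the same pattern as Liu's convexity and lower semicontinuity arguments, and Lemma 4 is Liu's existence argument with a small simplification. The new part is Lemmas 2 and 3. For advancing technology alone, Liu's proof is already elementary and needs no fixed point. The gain in that case is that no separate proof is required.

Bounding a contract by an affine schedule and dropping the intercept goes back to Carroll (2015). In a static model with a known cost function, Zuo (2026) builds a worst case by placing the output distribution where such a schedule touches the contract. Our imitating action has this form. Here, however, the action to be imitated depends on the schedule, which is why we use a fixed point. Mixtures of observed and linear contracts also arise in the static revealed-preference models of Burkett and Rosenthal (2024) and Antic and Georgiadis (2026).

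Three standard devices are borrowed. The correspondence in Lemma 2 is the price-adjustment correspondence of Debreu (1956). Ties are handled by adding a small share of the residual output to the contract, a perturbation used for example by Dütting, Roughgarden and Talgam-Cohen (2021). An adversary that constructs consistent answers as the queries arrive is familiar from Nemirovski and Yudin (1983). Beyond elementary facts about compactness and convexity, the only result we use without proof is the theorem of Kakutani (1941).

Section 2 describes the model, Section 3 states the theorem and the four steps, and Section 4 concludes. Appendix A gives the proofs.

## 2 Model

### 2.1 Notation

Outputs lie in a compact set $Y\subseteq\mathbb R_+$ containing $0$. The set $\Delta(Y)$ of Borel probability measures carries the weak topology, in which it is compact and metrizable. Continuous functions on $Y$ carry the supremum norm. We write $0$ and $y$ for the zero and identity functions, and $\operatorname{co}$ for the convex hull.

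### 2.2 Setup

A principal (she) contracts with one agent (he) in each of the periods $1,\dots,T$, where $T$ is finite. Her discount factor is $\beta\in(0,\infty)$.

An *action* is a pair $a=(F,c)\in\Delta(Y)\times\mathbb R_+$ of an output distribution and a cost. A *technology* is a nonempty compact set of actions. Every agent's technology contains a known compact set $A_0$, which includes the null action $(\delta_0,0)$. Liu also assumes that some action in $A_0$ has positive surplus, but we do not need this.

A *contract* is a continuous function $w:Y\to\mathbb R_+$ with $w(0)=0$. It is *linear* if it is a multiple of $y$. The payoffs of the agent and the principal are

$$u(w,a)=\mathbb E_F[w]-c,\qquad \pi(w,a)=\mathbb E_F[y-w]=u(y,a)-u(w,a).$$

Both are jointly continuous and affine in each argument. An agent with technology $A$ chooses from $BR(w\mid A)=\arg\max_{a\in A}u(w,a)$, and the principal observes his choice.

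### 2.3 Histories and Updating

A *history* at date $t$ is a list $h=(w_1,a_1,\dots,w_{t-1},a_{t-1})$. Histories of a given date carry the product topology. The set of *known* actions is

$$K(h)=A_0\cup\{a_1,\dots,a_{t-1}\}.$$

We also define the set $C(h)$ of actions that have not been ruled out, and a class $H(h)$ of contracts.

1. Under *advancing technology*, $C(h)$ is the set of all actions, and $H(h)=\operatorname{co}\{0,y\}$.
2. Under *constant technology*, $C(h)=\{a: u(w_\tau,a)\le u(w_\tau,a_\tau)\text{ for all }\tau<t\}$, and $H(h)=\operatorname{co}\{0,y,w_1,\dots,w_{t-1}\}$.

In both cases, the technologies that the principal considers possible are

$$\Omega(h)=\{A\text{ compact}: K(h)\subseteq A\subseteq C(h)\}.$$

Call $h$ *consistent* if $K(h)\subseteq C(h)$. Liu calls a history *feasible* if it is generated by best responses in a sequence of technologies that is increasing (in the first case) or constant (in the second). Feasible histories are consistent, and for them $\Omega(h)$ is Liu's family. From now on, "history" means consistent history.

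The set of *responses* to $w$ at $h$ is

$$R(h,w)=\{a\in C(h): u(w,a)\ge u(w,k)\text{ for all }k\in K(h)\}.$$

We use three elementary facts.

- **(F1)** $R(h,w)$ contains $BR(w\mid A)$ for every $A\in\Omega(h)$, and so is nonempty. If $a\in R(h,w)$, then $(h,w,a)$ is consistent.
- **(F2)** If $(h^n,w^n)\to(h,w)$ and $a^n\in R(h^n,w^n)$, then a subsequence of $a^n$ converges to a point of $R(h,w)$.
- **(F3)** Let $h^n\to h$. Every $v\in H(h)$ is a limit of contracts $v^n\in H(h^n)$. Every sequence $v^n\in H(h^n)$ has a subsequence converging to a point of $H(h)$.

Fact (F1) restates the definitions. For (F2), comparison with the null action bounds the cost of $a^n$ by $\|w^n\|$, and the weak inequalities defining $R$ survive limits. For (F3), use fixed convex weights in the first claim and a convergent subsequence of weights in the second.

### 2.4 Recursive Payoff Guarantees

Set $V_{T+1}=0$. The guarantee from a contract and the optimal guarantee are

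$$U_t(w\mid h)=\inf_{A\in\Omega(h)}\ \sup_{a\in BR(w\mid A)}\big\{\pi(w,a)+\beta V_{t+1}(h,w,a)\big\},\qquad V_t(h)=\sup_w U_t(w\mid h).\tag{1}$$

The last supremum is over all contracts. Each $V_t$ is bounded, because $\pi\le\max Y$ and $\pi(0,\cdot)\ge0$.

The inner supremum expresses tie-breaking in the principal's favor. It is attained if $V_{t+1}$ is upper semicontinuous, which the proof will establish, and we then call a maximizer a *selected best response*. A policy assigns a contract to each history of date $t\le T$. It is *optimal* if that contract maximizes $U_t(\cdot\mid h)$ at every feasible history.

## 3 Optimal Contracts

The following statement contains Theorems 1 and 2 of Liu (2026).

**Theorem 1.** *In the model of Section 2, under either advancing or constant technology, every history $h$ at a date $t\le T$ satisfies*

$$V_t(h)=\max_{v\in H(h)}U_t(v\mid h).\tag{2}$$

*Hence, under advancing technology, some optimal policy is linear at all feasible histories. Under constant technology, some optimal policy is linear at all feasible histories in which only linear contracts have been offered.*

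The theorem and the four lemmas below are proved in Appendix A. Every step applies to both technologies.

### 3.1 Proof Step 1: The Restricted Game

Confine the principal to $H(h)$ and let nature choose any response. The value of this game is given by $W_{T+1}=0$ and

$$W_t(h)=\sup_{v\in H(h)}\ \inf_{a\in R(h,v)}J_t(h,v,a),\qquad J_t(h,v,a)=\pi(v,a)+\beta W_{t+1}(h,v,a).\tag{3}$$

It is bounded for the same reason as $V_t$. By (F1) and backward induction,

$$W_t(h)\le\sup_{v\in H(h)}U_t(v\mid h)\le V_t(h).\tag{4}$$

The main task is therefore to prove $V_t\le W_t$.

For a history $g$ at a date $t\le T$ and a contract $v\in H(g)$, nature's *good answers* are the responses that hold the principal to the value:

$$N_g(v)=\{a\in R(g,v): J_t(g,v,a)\le W_t(g)\}.$$

**Lemma 1.** *Each $W_t$ is lower semicontinuous, and is convex in the observed actions when the past contracts are held fixed. The correspondence $N_g$ on $H(g)$ has nonempty convex values and a compact graph.*

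Convexity holds because, once the contracts are fixed, all payoffs and incentive constraints are affine in the actions.

### 3.2 Proof Step 2: Imitating a Good Answer

**Definition 1 (Match).** A *match* for a contract $w$ at a history $g$ is a triple consisting of a contract $v\in H(g)$, a good answer $a\in N_g(v)$ and an action $b=(G,d)$, such that

- **(M1)** $u(v',b)\le u(v',a)$ for all $v'\in H(g)$, with equality at $v'=v$;
- **(M2)** $\mathbb E_G[w-v]=\max_Y(w-v)$.

Nature will treat the offer $w$ as if it were $v$, and use $b$ to imitate $a$. To see why this works, put $\kappa=\max_Y(w-v)$, which is nonnegative because $w(0)=v(0)$. The two conditions give $u(w,b)=u(v,a)+\kappa$, while $u(w,f)\le u(v,f)+\kappa$ for every action $f$. Hence

$$u(v,f)\le u(v,a)\quad\Longrightarrow\quad u(w,f)\le u(w,b).\tag{5}$$

Since $y\in H(g)$, condition (M1) also gives

$$\pi(w,b)=u(y,b)-u(w,b)\le u(y,a)-u(v,a)=\pi(v,a).\tag{6}$$

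So the observation $(w,b)$ rules out only actions that $(v,a)$ would rule out, and it earns the principal no more.

**Lemma 2.** *At every history $g$ of date $t\le T$, every contract $w$ has a match.*

For intuition, suppose that $H(g)$ consists of the contracts $sy$ with $s\in[0,1]$. Nature wants a distribution concentrated where $w-sy$ is largest and having the same mean as a good answer to $sy$. Treat $s$ as a price, raising it when the first mean exceeds the second and lowering it in the opposite case. At an equilibrium, either the means agree or $s$ is an endpoint at which their difference has the sign that (M1) allows.

### 3.3 Proof Step 3: Comparing the Two Games

Alongside the actual history $h$, nature keeps a fictitious history $g$ in which the principal is at least as well informed, in the following sense.

**Definition 2 (Covering).** A history $g$ *covers* a history $h$ of the same date if

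- **(C1)** $C(g)\subseteq C(h)$;
- **(C2)** $\max_{k\in K(h)}u(v,k)\le\max_{k\in K(g)}u(v,k)$ for all $v\in H(g)$.

Every history covers itself. When $(w,b)$ is appended to $h$ and $(v,a)$ to $g$, implication (5) preserves (C1) and condition (M1) preserves (C2). Apart from the treatment of ties, this observation and (6) prove the next lemma.

**Lemma 3.** *Suppose that $V_{t+1}$ is upper semicontinuous, and that $V_{t+1}(h')\le W_{t+1}(g')$ whenever $g'$ covers $h'$ at date $t+1$. Then $V_t(h)\le W_t(g)$ whenever $g$ covers $h$ at date $t$.*

Taking $g=h$ turns both inequalities in (4) into equalities.

### 3.4 Proof Step 4: Attaining the Supremum

**Lemma 4.** *If $V_{t+1}$ is upper semicontinuous, then $U_t(w\mid h)$ is jointly upper semicontinuous in $(w,h)$.*

Since $H(h)$ is compact, this gives the maximum in (2). It also passes upper semicontinuity on to $V_t$, so that Lemma 3 can be applied one period earlier.

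## 4 Conclusion

In Liu's model, contracts outside $H(h)$ do not improve exploration, because nature can answer each of them as though a contract in $H(h)$ had been offered. The proof also gives $V_t=W_t$. The optimal guarantee is therefore continuous in the history and convex in the observed actions, and it can be computed from (3), where ties go against the principal. The argument does not identify the optimal weights. For the closed-form solution of the final period and the two-period comparative statics, see Liu (2026).

## Appendix A: Proofs of Results in the Main Text

**Proof of Lemma 1.** The function $W_{T+1}=0$ has both properties. Assume that $W_{t+1}$ has them. Then $J_t$ is lower semicontinuous, and $R(h,v)$ is nonempty and compact by (F1) and (F2). The infimum in (3) is therefore attained.

*Semicontinuity.* Let $h^n\to h$, and pass to a subsequence along which $W_t(h^n)$ tends to its lower limit. Fix $v\in H(h)$. By (F3), choose $v^n\in H(h^n)$ with $v^n\to v$, and let $a^n$ minimize $J_t(h^n,v^n,\cdot)$ over $R(h^n,v^n)$. By (F2), $a^n\to a\in R(h,v)$ along a further subsequence. Along it,

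$$\lim_n W_t(h^n)\ge\liminf_n J_t(h^n,v^n,a^n)\ge J_t(h,v,a)\ge\min_{a'\in R(h,v)}J_t(h,v,a').$$

Taking the supremum over $v$ gives $\lim_n W_t(h^n)\ge W_t(h)$.

*Convexity.* Fix the past contracts, which fixes $H(h)$, and fix $v\in H(h)$. The conditions that $h$ be consistent and that $a\in R(h,v)$ are inequalities of the form $u(w',f)\le u(w',f')$. Here $w'$ is a fixed contract, and each of $f,f'$ is either a fixed element of $A_0$ or one of the variables $a_1,\dots,a_{t-1},a$. These inequalities are affine in the variables, so they define a convex set. On that set $J_t$ is convex, by the induction hypothesis. Minimizing over $a$ and then taking the supremum over $v$ both preserve convexity. This completes the induction.

*Good answers.* The set $N_g(v)$ contains any minimizer of $J_t(g,v,\cdot)$ over $R(g,v)$. It is convex, being a sublevel set of a convex function. The set $\{(v,a):v\in H(g),\ a\in R(g,v)\}$ is compact by (F2). The graph of $N_g$ is a closed subset of it, because $J_t$ is lower semicontinuous. ∎

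**Proof of Lemma 2.** Kakutani's theorem states that a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its values are nonempty and convex and its graph is closed.

Write $H(g)=\operatorname{co}\{v_1,\dots,v_m\}$. For $p$ in the unit simplex $P\subseteq\mathbb R^m$, let $v_p=\sum_i p_iv_i$. Let $Z(p)\subseteq\mathbb R^m$ be the set of vectors

$$\big(\mathbb E_G[v_i]-\mathbb E_F[v_i]\big)_{i=1}^m$$

obtained from $(F,c)\in N_g(v_p)$ and $G\in\Delta(Y)$ with $\mathbb E_G[w-v_p]=\max_Y(w-v_p)$.

By Lemma 1, the admissible pairs $((F,c),G)$ form a nonempty convex set for each $p$, and the admissible triples $(p,(F,c),G)$ form a compact set. Thus $Z$ has nonempty convex values and a compact graph. Let $B$ be a closed ball containing all its values. Kakutani's theorem applies to the correspondence

$$(p,z)\ \mapsto\ \Big(\arg\max_{p'\in P}\ p'\cdot z\Big)\times Z(p)$$

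on $P\times B$, and gives a fixed point $(p,z)$.

Put $v=v_p$, and let $a=(F,c)$ and $G$ generate $z$. Define $D(v')=\mathbb E_G[v']-\mathbb E_F[v']$. Since $D(v_{p'})=p'\cdot z$, the contract $v$ maximizes $D$ over $H(g)$. In particular $D(v)\ge D(0)=0$, so

$$b=\big(G,\ c+D(v)\big)$$

is an action. For $v'\in H(g)$ we have $u(v',b)-u(v',a)=D(v')-D(v)$, which gives (M1). Condition (M2) holds by the choice of $G$. ∎

**Proof of Lemma 3.** Let $g$ cover $h$. All matches below are taken at $g$.

*An imitation is a response.* We first show that any match $(v,a,b)$ for any contract $w$ has $b\in R(h,w)$. The set $C(g)$ is defined by upper bounds, possibly none, on the agent's payoff under contracts in $H(g)$. Since $a\in C(g)$, conditions (M1) and (C1) give $b\in C(g)\subseteq C(h)$. For $k\in K(h)$, condition (C2) and $a\in R(g,v)$ give $u(v,k)\le u(v,a)$. Then $u(w,k)\le u(w,b)$ by (5).

*Ties.* Now fix a contract $w$. For $n\ge1$, let $w^n=(1-\frac1n)w+\frac1n y$, so that

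$$u(w^n,\cdot)=u(w,\cdot)+\tfrac1n\,\pi(w,\cdot).$$

By Lemma 2, $w^n$ has a match $(v^n,a^n,b^n)$. Since $b^n\in R(h,w^n)$, the technology $A^n=K(h)\cup\{b^n\}$ lies in $\Omega(h)$, and $b^n$ is a best response to $w^n$ in it. Let $e^n$ be a selected best response to $w$ in $A^n$. Then $u(w,e^n)\ge u(w,b^n)$ and $u(w^n,e^n)\le u(w^n,b^n)$, which together give $\pi(w,e^n)\le\pi(w,b^n)$. Also, by (1),

$$U_t(w\mid h)\le\pi(w,e^n)+\beta V_{t+1}(h,w,e^n).$$

By Lemma 1 and (F2), a subsequence of $(v^n,a^n,b^n,e^n)$ converges to some $(v,a,b,e)$ with $v\in H(g)$, $a\in N_g(v)$ and $e\in R(h,w)$. Conditions (M1) and (M2) survive the limit, so $(v,a,b)$ is a match for $w$. We also obtain

$$e\in K(h)\cup\{b\},\qquad u(w,e)\ge u(w,b),\qquad \pi(w,e)\le\pi(w,b),\tag{7}$$

and, because $V_{t+1}$ is upper semicontinuous,

$$U_t(w\mid h)\le\pi(w,e)+\beta V_{t+1}(h,w,e).\tag{8}$$

*Covering is preserved.* Both $g'=(g,v,a)$ and $h'=(h,w,e)$ are consistent by (F1). We check that $g'$ covers $h'$.

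Under advancing technology, (C1) is automatic. Under constant technology, let $f\in C(g')$. Then $f\in C(g)\subseteq C(h)$ and $u(v,f)\le u(v,a)$. By (5) and (7), $u(w,f)\le u(w,b)\le u(w,e)$, so $f\in C(h')$.

For (C2), note that $H(g')=H(g)$ because $v\in H(g)$. Moreover, $K(g')=K(g)\cup\{a\}$, and $K(h')\subseteq K(h)\cup\{b\}$ by (7). The required inequality thus follows from (C2) for $g$ and $h$, together with (M1).

*Conclusion.* Inequalities (6) and (7) give $\pi(w,e)\le\pi(v,a)$, and the hypothesis of the lemma gives $V_{t+1}(h')\le W_{t+1}(g')$. Substituting in (8) and using $a\in N_g(v)$,

$$U_t(w\mid h)\le J_t(g,v,a)\le W_t(g).$$

Since $w$ was arbitrary, $V_t(h)\le W_t(g)$. ∎

**Proof of Lemma 4.** Let $(w^n,h^n)\to(w,h)$, and pass to a subsequence along which $U_t(w^n\mid h^n)$ tends to its upper limit. Fix $A\in\Omega(h)$, and set

$$\varepsilon_n=\sum_{\tau<t}\Big(\|w_\tau^n-w_\tau\|+\big|u(w^n_\tau,a^n_\tau)-u(w_\tau,a_\tau)\big|\Big),\qquad A^n=K(h^n)\cup\{(F,c+\varepsilon_n):(F,c)\in A\}.$$

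Then $\varepsilon_n\to0$. Raising the cost of an action in $C(h)$ by $\varepsilon_n$ places it in $C(h^n)$, so $A^n\in\Omega(h^n)$.

Let $e^n$ be a selected best response to $w^n$ in $A^n$ at $h^n$. By (F1) and (F2), we may assume that $e^n\to e$. The limit lies in $A$, because $A$ is closed and contains $A_0$ and each $a_\tau=\lim_n a_\tau^n$. For every $f\in A$ we have $u(w^n,e^n)\ge u(w^n,f)-\varepsilon_n$, so $e\in BR(w\mid A)$. Therefore

$$\lim_n U_t(w^n\mid h^n)\le\limsup_n\big\{\pi(w^n,e^n)+\beta V_{t+1}(h^n,w^n,e^n)\big\}\le\max_{a\in BR(w\mid A)}\big\{\pi(w,a)+\beta V_{t+1}(h,w,a)\big\}.$$

Taking the infimum over $A\in\Omega(h)$ proves the lemma. ∎

**Proof of Theorem 1.** We show by backward induction that $V_t$ is upper semicontinuous and that $V_t(h)\le W_t(g)$ whenever $g$ covers $h$. Both statements are trivial at date $T+1$. Assume them at date $t+1$.

Lemma 3 gives the second statement at date $t$. Taking $g=h$ and using (4),

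$$V_t(h)=W_t(h)=\sup_{v\in H(h)}U_t(v\mid h).$$

By Lemma 4 and compactness of $H(h)$, the supremum is attained. This is (2).

For the first statement, let $h^n\to h$, and let $v^n\in H(h^n)$ attain $V_t(h^n)$. By (F3), there is a subsequence along which $V_t(h^n)$ tends to its upper limit and $v^n\to v\in H(h)$. Lemma 4 bounds that limit by $U_t(v\mid h)\le V_t(h)$. This completes the induction.

A policy that offers a maximizer in (2) at every history is optimal. Under advancing technology, every member of $H(h)$ is linear. Under constant technology, the same is true whenever all the contracts in $h$ are linear. ∎
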